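\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\AltReg}{\operatorname{Reg}_{\mathrm{Alt}}}

\title{Optimal Alternating Regret from a Difference of Two Hedges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tao and Zheng that online linear optimization (OLO) over the simplex $\Delta_d$ admits alternating regret $8\log d$ at every horizon.

Our algorithm plays $3p_t-2q_t$, where $p_t$ and $q_t$ are ordinary Hedge distributions with learning rates $1/7$ and $2/7$. Its alternating regret is at most $7\log d+1/7$. The proof is a comparison of two variances, and it needs neither the centering nor the quadratic corrections of the two earlier proofs. Separately, we derive the bound $8\log d$ for Tao and Zheng's own algorithm from one scalar tangent-line inequality.

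For online convex optimization (OCO), the same comparison gives the optimal $O(d\log(1+T/d))$ bound. We also give a short deterministic proof of the matching lower bound.
\end{abstract}

\tableofcontents

\section{Introduction}
We study online convex optimization over a compact convex set $\X\subseteq\R^d$. In round $t$ a learner picks $x_t\in\X$, and an adversary who has seen $x_t$ answers with a continuous convex loss $f_t:\X\to[-1,1]$. The $d$-expert problem is the case $\X=\Delta_d$ and $f_t(x)=c_t^\top x$, with $c_t\in[-1,1]^d$.

\paragraph{Alternating regret and games.}
When two players update in turns, each strategy meets two consecutive strategies of the opponent. The corresponding performance measure \citep{wibisono,cevher} is
\[
\AltReg^T:=\max_{u\in\X}\left\{\AltReg^T(u)=\sum_{t=1}^T\bigl(g_t(x_t)-g_t(u)\bigr)\right\},
\qquad g_t:=f_{t-1}+f_t,\quad f_0:=0.
\]
If both players have alternating regret at most $R$, their play yields an $O(R/T)$-approximate coarse correlated equilibrium, and in a zero-sum game an $O(R/T)$-approximate Nash equilibrium \citep[Theorems 1 and 2]{hait}.

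\paragraph{Two proofs of constant regret.}
For the expert problem, \citet{cevher} obtained alternating regret $\widetilde O(T^{1/3})$. \citet{hait} then showed that $T^{1/3}$ is the exact dependence on $T$ for Hedge \citep{freund} with the best fixed learning rate. The dependence on $T$ was removed by \citet{tao} and, concurrently, by \citet{zhang}. Both papers correct the Hedge potential by a quadratic function of the last loss.

\citet{tao} prove the bound $8\log d$. They put a term $(c_{t-1,i}-\theta_t)^2$ in the exponent, and find the center $\theta_t$ by solving an optimization problem in every round. One lemma analyzes that problem, and a second computes the Hessian of a corrected log-sum-exp function and locates its maximum. \citet{zhang} proves the bound $10\log d$, under a slightly different convention for the last round. That potential subtracts the variance of the last loss under the Hedge distribution. The update is explicit, but the required curvature estimate involves derivatives of the log-partition function up to order four. This suggests a question:
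\begin{center}
\emph{does constant alternating regret follow from the plain Hedge potential alone?}
\end{center}

\subsection{Our results}
\paragraph{The expert problem.}
It does, once Hedge distributions may be combined with a negative coefficient.

\begin{theorem}[Constant alternating regret]\label{thm:main}
Extrapolated Hedge (Algorithm~\ref{alg:main}), which does not know the horizon, satisfies
\[
\AltReg^T\le 7\log d+\tfrac17
\]
for all $T\ge1$ and all adaptively chosen $c_1,\ldots,c_T\in[-1,1]^d$. It also satisfies $\AltReg^T\le8\log d$.
\end{theorem}

The complete proof is in Sections~\ref{sec:algorithm} and~\ref{sec:proof}. It rests on two textbook facts: nearby loss vectors give comparable Hedge distributions, and the second derivative of the Hedge potential is a variance.

\citet{tao} state their theorem for a specific algorithm, alternation-aware Hedge (AA-Hedge). To cover that exact statement as well, Section~\ref{sec:aa} gives it an independent short proof.

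\paragraph{Convex losses and lower bounds.}
The remaining sections recover the minimax rates of \citet{tao} and \citet{zhang}, and are not needed for Theorem~\ref{thm:main}. Replacing sums by integrals gives the $O(d\log(1+T/d))$ bound for OCO (Theorem~\ref{thm:oco}). The matching lower bounds are Theorems~\ref{thm:lower} and~\ref{thm:oco-lower}.

\subsection{Further related works}
The outer structure of our proof is a tangent inequality for a potential that is even in the last loss, followed by telescoping. This structure appears in both \citet{tao} and \citet{zhang}, most explicitly in the latter. Our contribution is the algorithm, together with a potential whose curvature can be read off directly.

Combining two step sizes with a negative weight is the idea behind Richardson extrapolation. Our comparison of variances is the standard bounded-perturbation argument associated with \citet{holley}. Potentials that are convex in each of two arguments separately go back to \citet{burkholder}, and were brought to online learning by \citet{foster}. For recent analyses of alternation in self-play, rather than against an adversary, see \citet{nan} and \citet{nguyen}.

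\section{Constant alternating regret for the expert problem}\label{sec:simplex}
Let $c_0=0$ and $g_t=c_{t-1}+c_t$. Write $S_t=c_1+\cdots+c_t$ and $L_t=g_1+\cdots+g_t$, with $S_{-1}=S_0=L_0=0$. Then
\[
L_t=S_t+S_{t-1},\qquad S_t=S_{t-2}+g_t,\qquad
\AltReg^T=\sum_{t=1}^Tg_t^\top x_t-\min_iL_{T,i}.
\]
For $z\in\R^d$, the Hedge potential and the Hedge distribution with learning rate $1/7$ are
\[
F(z):=-7\log\sum_{i=1}^de^{-z_i/7},\qquad
\sigma(z)_i:=\frac{e^{-z_i/7}}{\sum_je^{-z_j/7}}.
\]
Clearly $F(0)=-7\log d$ and $F(z)\le\min_iz_i$. Differentiating along a direction $g$ gives the familiar formulas
\begin{equation}\label{eq:derivatives}
\frac{\mathrm d}{\mathrm ds}F(z+sg)=g^\top\sigma(z+sg),\qquad
\frac{\mathrm d^2}{\mathrm ds^2}F(z+sg)=-\frac17\Var_{\sigma(z+sg)}(g),
\end{equation}
where $\Var_p(g)=\min_{m\in\R}\sum_ip_i(g_i-m)^2$.

\subsection{The extrapolated Hedge algorithm}\label{sec:algorithm}

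\begin{algorithm}[H]
\caption{Extrapolated Hedge}\label{alg:main}
\begin{algorithmic}[1]
\For{$t=1,2,\ldots$}
\State Set $p_t=\sigma(L_{t-1})$ and $q_t=\sigma(2S_{t-2})$.
\State Play $x_t=3p_t-2q_t$ and observe $c_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

Here is the motivation. The distribution $p_t$ is Hedge run on the losses $g_1,g_2,\ldots$. Since $S_{t-2}=g_{t-2}+g_{t-4}+\cdots$, the distribution $q_t$ is Hedge run at twice the rate on every other round. Alternation keeps the two close, because $L_{t-1}-2S_{t-2}=c_{t-1}$. The second-order error of Hedge is proportional to its rate, so $q_t$ has about twice the error of $p_t$. The error of $3p_t-2q_t$ should therefore be negative, as $3-2\cdot2<0$.

We first quantify the closeness and check feasibility.

\begin{lemma}\label{lem:close}
If $\|z-z'\|_\infty\le1$, then $3\sigma(z)\le4\sigma(z')$ in every coordinate. In particular, $x_t\in\Delta_d$.
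\end{lemma}

\begin{proof}
Passing from $z'$ to $z$ changes the numerator and the denominator of $\sigma(\cdot)_i$ by a factor of at most $e^{1/7}$ each, and $e^{2/7}<\frac{1+1/7}{1-1/7}=\frac43$. Since $\|L_{t-1}-2S_{t-2}\|_\infty\le1$, we get $3p_t\ge\frac94q_t\ge2q_t$. So the coordinates of $x_t$ are nonnegative, and they sum to $3-2=1$.
\end{proof}

\subsection{A variance-comparison proof of $O(\log d)$ alternating regret}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a round $t$, and for $s\in[0,1]$ let
\[
h(s):=3F(L_{t-1}+sg_t)-F(2S_{t-2}+2sg_t).
\]
The two arguments of $F$ differ by $(1-s)c_{t-1}-sc_t\in[-1,1]^d$. By Lemma~\ref{lem:close}, their Hedge distributions $p$ and $q$ satisfy $3p\le4q$. Hence $3\sum_ip_i(g_{t,i}-m)^2\le4\sum_iq_i(g_{t,i}-m)^2$ for every $m$. Minimizing over $m$ and using \eqref{eq:derivatives},
\[
7h''(s)=4\Var_q(g_t)-3\Var_p(g_t)\ge0.
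\]
So $h$ is convex, and
\[
g_t^\top x_t=h'(0)\le h(1)-h(0)
=3\bigl[F(L_t)-F(L_{t-1})\bigr]-\bigl[F(2S_t)-F(2S_{t-2})\bigr].
\]
Both brackets telescope, which gives
\[
\sum_{t=1}^Tg_t^\top x_t\le3F(L_T)-F(2S_T)-F(2S_{T-1})-F(0).
\]
The points $2S_T$ and $2S_{T-1}$ are $L_T\pm c_T$. By \eqref{eq:derivatives}, the function $s\mapsto F(L_T+sc_T)$ has second derivative at least $-1/7$, so $F(2S_T)+F(2S_{T-1})\ge2F(L_T)-1/7$. Therefore
\begin{equation}\label{eq:master}
\sum_{t=1}^Tg_t^\top x_t\le F(L_T)-F(0)+\frac17.
\end{equation}
The right side is at most $\min_iL_{T,i}+7\log d+1/7$, which proves the first bound. The second follows for $d\ge2$ because $1/7<\log2$, and for $d=1$ the regret is zero.
\end{proof}

\subsection{A tangent-line proof for AA-Hedge}\label{sec:aa}
AA-Hedge uses the weights
\[
w_{t,i}(\theta):=\exp\bigl(-L_{t-1,i}/8-(c_{t-1,i}-\theta)^2/32\bigr).
\]
It takes a maximizer $\theta_t$ of $\sum_iw_{t,i}(\theta)$, which exists because the sum is positive, continuous and vanishes at infinity. Writing $Z_t$ for the maximum, it plays
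\[
x_{t,i}=\pi_{t,i}(1-\xi_{t,i}/2),\qquad\text{where}\quad
\pi_{t,i}=w_{t,i}(\theta_t)/Z_t,\quad \xi_{t,i}=c_{t-1,i}-\theta_t.
\]
We keep the potential of \citet{tao}, but treat one expert at a time. No Hessian is needed, and neither is uniqueness of $\theta_t$.

\begin{theorem}[Tao and Zheng]\label{thm:aa}
For all $T\ge1$ and all adaptively chosen $c_1,\ldots,c_T\in[-1,1]^d$, AA-Hedge satisfies $\AltReg^T\le8\log d$.
\end{theorem}

\begin{proof}
Stationarity of $\theta_t$ reads $\pi_t^\top\xi_t=0$. Thus $\theta_t\in[-1,1]$, $\xi_t\in[-2,2]^d$ and $x_t\in\Delta_d$.

The function $\psi(z)=e^{-z/8-z^2/32}$ is concave on $[-2,2]$, since $\psi''(z)=\psi(z)\bigl((z+2)^2-16\bigr)/256$. For $a,b\in[-2,2]$, its tangent line at $-a$ gives
\[
e^{-(a+b)/8+(a^2-b^2)/32}=\frac{\psi(b)}{\psi(-a)}\le1-\Bigl(1-\frac a2\Bigr)\frac{a+b}8.
\]
Take $a=\xi_{t,i}$ and $b=\xi_{t+1,i}$, so that $a+b=g_{t,i}-m$ with $m=\theta_t+\theta_{t+1}$. Averaging over $i\sim\pi_t$ yields
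\[
e^{m/8}\,\frac{Z_{t+1}}{Z_t}\le1-\frac{g_t^\top x_t-m}8\le e^{m/8}\,e^{-g_t^\top x_t/8}.
\]
Hence $\sum_{t=1}^Tg_t^\top x_t\le8\log(Z_1/Z_{T+1})$. Finally, $Z_1=d$ and $Z_{T+1}\ge w_{T+1,i}(c_{T,i})=e^{-L_{T,i}/8}$ for every $i$.
\end{proof}

\subsection{The $\Omega(\log d)$ lower bound}
For completeness we recall the elimination argument of \citet{tao}.

\begin{theorem}[Tao and Zheng]\label{thm:lower}
If $d\ge2$ and $T\ge d-1$, an adaptive adversary can force $\AltReg^T\ge\sum_{n=2}^d2/n$.
\end{theorem}

\begin{proof}
Initially all experts are alive. While $n\ge2$ are alive, the adversary removes the living expert with the largest weight in $x_t$, which leaves weight at most $1-1/n$ on the living. In every round it then assigns loss $-1$ to the living experts and $+1$ to the others. The last survivor $i^\star$ minimizes every $c_t$, so all terms of the regret against $i^\star$ are nonnegative. In the round that starts with $n\ge2$ living experts, $c_t^\top x_t-c_{t,i^\star}\ge2/n$.
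\end{proof}

\section{Alternating regret for convex losses}
Fix a Borel probability measure $\mu$ on $\X$. For a bounded measurable $z:\X\to\R$, let $F(z)=-7\log\int e^{-z/7}\,\mathrm d\mu$, and let $\sigma(z)$ be the probability measure proportional to $e^{-z/7}\mu$. Put $S_t=f_1+\cdots+f_t$ and $L_t=S_t+S_{t-1}$. \emph{Continuous extrapolated Hedge} plays the barycenter $x_t$ of
\[
Q_t:=3\sigma(L_{t-1})-2\sigma(2S_{t-2}).
\]
The passage from \eqref{eq:master} to a regret bound is the usual one for continuous Hedge, as in \citet{tao}.

\begin{theorem}[Upper bound for OCO]\label{thm:oco}
For every $T\ge1$ and every probability measure $\rho\ll\mu$,
\[
\E_{u\sim\rho}\bigl[\AltReg^T(u)\bigr]\le7\,\KL(\rho\|\mu)+\tfrac17.
\]
If $\mu$ is uniform on $\X$ (within its affine hull), then $\AltReg^T\le7d\log(1/\delta)+4T\delta+\frac17$ for every $\delta\in(0,1]$. In particular, $\AltReg^T\le11d\log(1+T/d)+\frac17$.
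\end{theorem}

\begin{proof}
All functions involved are bounded, so we may differentiate under the integral sign. Thus \eqref{eq:derivatives}, Lemma~\ref{lem:close} and the derivation of \eqref{eq:master} hold with integrals in place of sums. In particular $Q_t$ is a probability measure, so $x_t\in\X$. By Jensen's inequality, \eqref{eq:master} and $F(0)=0$,
\[
\sum_{t=1}^Tg_t(x_t)\le\sum_{t=1}^T\E_{Q_t}[g_t]\le F(L_T)+\frac17.
\]
With $r=\mathrm d\rho/\mathrm d\mu$, Jensen's inequality also gives
\[
F(L_T)\le-7\log\E_\rho\bigl[e^{-L_T/7}/r\bigr]\le\E_\rho[L_T]+7\,\KL(\rho\|\mu).
\]
This proves the first claim. For the second, fix $u\in\X$ and let $\rho$ be uniform on $(1-\delta)u+\delta\X$. Then $\KL(\rho\|\mu)\le d\log(1/\delta)$. Since $L_T$ is convex and $|L_T|\le2T$, we have $\E_\rho[L_T]\le L_T(u)+4T\delta$. For the last claim take $\delta=d/(d+T)$, for which $T\delta\le d\log(1+T/d)$.
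\end{proof}

The choice $\delta=\min\{1,2d/T\}$ implies the explicit bound $8d\bigl(1+\log_+\frac T{2d}\bigr)+\frac14$ of \citet{tao}. For linear losses on a polytope with $N$ vertices, taking $\mu$ uniform on the vertices gives $7\log N+1/7$.

\section{A matching lower bound for convex losses}
\citet{tao} and \citet{zhang} both use a multiscale construction on the unit disk $B\subseteq\R^2$, followed by a product of disks. We use the two kinds of loss and the rotating center of \citet{tao}. Where they choose between the two losses at random, we use a threshold. This replaces their probabilistic estimates by two cases.

\begin{theorem}[Lower bound for OCO]\label{thm:oco-lower}
Let $d\ge2$, $T\ge1$ and $\X=B^{\lfloor d/2\rfloor}\times[-1,1]^{d-2\lfloor d/2\rfloor}$. Put $m=\min\{\lfloor d/2\rfloor,T\}$ and $K=\lfloor\log_{16}(1+15T/m)\rfloor$. For every possibly randomized algorithm, some fixed sequence of continuous convex losses $f_t:\X\to[0,1]$ forces
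\[
\E\bigl[\AltReg^T\bigr]\ge\frac{mK}{60}=\Omega\bigl(d\log(1+T/d)\bigr).
\]
\end{theorem}

\begin{proof}
By Jensen's inequality, playing $\E[x_t]$ in place of $x_t$ does not increase the expected regret on any fixed loss sequence. So we may assume that the algorithm is deterministic, and then an adaptive adversary produces a fixed sequence. For nonnegative losses,
\begin{equation}\label{eq:lower}
\AltReg^T(u)\ge\sum_{t=1}^T\bigl(f_t(x_t)-2f_t(u)\bigr).
\end{equation}

\emph{One disk.} Let $v(a)=(\cos2a,\sin2a)$ and $\ell_a(x)=(1-v(a)^\top x)/2$. The function $\ell_a:B\to[0,1]$ is affine, and $\ell_a(v(b))=\sin^2(b-a)$. Set $a_1=0$ and $\alpha_k=4^{-k}$. For $k=1,\ldots,K$, block $k$ lasts $n_k=16^{k-1}$ rounds unless it is interrupted. In each of its rounds:
\begin{itemize}
\item[1.] if $\ell_{a_k}(x_t)\ge\alpha_k^2/2$, the adversary plays $f_t=\ell_{a_k}$;
\item[2.] otherwise it plays $f_t=\max\{0,\,1-\ell_{a_k}/(0.9\,\alpha_k^2)\}$ and interrupts the block.
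\end{itemize}
Set $a_{k+1}=a_k+\alpha_k$ if block $k$ is interrupted, and $a_{k+1}=a_k$ otherwise. The comparator is $u=v(b)$ with $b=a_{K+1}$. Note that $n_k\alpha_k^2=1/16$ and $\sum_{j>k}\alpha_j\le\alpha_k/3$.

If block $k$ is not interrupted, the learner's losses $f_t(x_t)$ in it total at least $n_k\alpha_k^2/2=1/32$. Here $0\le b-a_k\le\alpha_k/3$, so the losses of $u$ total at most $n_k\alpha_k^2/9=1/144$.

If block $k$ is interrupted, the learner loses at least $4/9$ in its last round. Here $\alpha_k\le b-a_k\le4\alpha_k/3\le1/3$. In the last round $u$ loses nothing, because $\sin^2(b-a_k)\ge\sin^2\alpha_k\ge0.9\,\alpha_k^2$. In the earlier rounds it loses at most $n_k(4\alpha_k/3)^2=1/9$ in total.

Each block thus adds at least $\min\{\frac1{32}-\frac2{144},\,\frac49-\frac29\}>\frac1{60}$ to the right side of \eqref{eq:lower}. The $K$ blocks take at most $(16^K-1)/15\le T/m$ rounds.

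\emph{Product of disks.} Apply this strategy to $m$ of the disks in turn, and play zero losses afterwards. Choose $u\in\X$ whose components in these disks are the $m$ comparators. Then \eqref{eq:lower} gives $\AltReg^T\ge mK/60$.

Finally, $K\ge1$. If $m=T$, then $mK\ge T\ge d\log(1+T/d)$. Otherwise $m\ge d/3$ and $K\ge\frac12\log_{16}(1+T/d)$.
\end{proof}

Rescaling $\X$ by $1/\sqrt d$ places it in the unit ball and does not change the bound.

\section{Conclusion}
Under alternation, Hedge stays close to a copy of itself that runs at twice the rate on every other round. Subtracting a multiple of the faster copy makes the second-order error nonpositive. This gives constant alternating regret for experts and the optimal rate for OCO, with a closed-form update and a smaller leading constant than in the earlier proofs.

\end{document}
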